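# Reducing the number of objectives in Manhattan location problems beyond the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many facilities of a multiobjective location problem with the Manhattan norm in $\mathbb R^d$ must be kept in order to preserve its efficient set. For facilities in general position (no shared coordinates) and $d\le 3$, a least sufficient subset exists and has an explicit description. For $d=4$ a least subset need not exist, but in general position one of minimum size can be computed in polynomial time. For every fixed $d\ge5$ the problem is NP-hard, and for $d=5$ this holds even in general position. For $p$ independent uniform facilities in a cube of fixed dimension $d\ge3$, the minimum size is asymptotic, in probability and in mean, to $c_d(\ln p)^{d-2}$ with an explicit constant $c_d$.

## 1. Introduction

A multiobjective location problem has one objective for each existing facility, so the objectives usually far outnumber the variables. For the Manhattan norm, the efficient set in the plane was described by Wendell, Hurter and Lowe [17], Chalmet, Francis and Kolen [6], and Gerth and Pöhler [11]. Durier and Michelot [8] treat general normed spaces. Kon [12] and Chepoi and Nouioua [7] give descriptions and algorithms for the Manhattan norm beyond the plane.

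Alzorba, Günther, Popovici and Tammer [1, Theorem 11] showed that one planar facility can be deleted without changing the efficient set exactly when it is minimal in none of the four quadrant orders. In their random experiments, about 37 of 16384 facilities survive this test. This suggests a question: *how far can such a reduction be carried in $\mathbb R^d$?* For a finite set $A\subseteq\mathbb R^d$ we consider

$$f_A(x):=\big(\|x-a\|_1\big)_{a\in A}\longrightarrow \operatorname*{v-min}_{x\in\mathbb R^d},\tag{$\mathcal P_A$}$$

and study the least size $\rho(A)$ of a subset of $A$ with the same efficient set. We prove the following.

- In general position and for $d\le3$, one must keep exactly the facilities that are extreme in a planar projection (Theorem 8).
- In general position and for $d=4$, a computable set of indispensable facilities needs at most 64 additions. Hence $\rho(A)$ is computable in polynomial time (Theorem 9).
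- For each fixed $d\ge5$, computing $\rho(A)$ is NP-hard. For $d=5$ this holds in general position (Theorem 12).
- For $p$ independent uniform facilities in $[0,1]^d$, with $d\ge3$ fixed,
$$\rho(A)\sim\frac{d\,2^{d-1}}{(d-2)!\,\binom{2d-4}{d-1}}\,(\ln p)^{d-2}$$
in probability and in mean (Theorem 15). The direct extension of the test in [1] keeps a number of facilities of order $(\ln p)^{d-1}$.

Nonessential objectives of linear problems go back to Gal and Leberling [9]; see Löhne and Zillmann [13] for a recent account. Brockhoff and Zitzler [5] proved that it is NP-hard to select the fewest objectives preserving the dominance relation on a given finite set. Their objectives are arbitrary, whereas ours are distances in a fixed space. The three-dimensional case of Theorem 8 is close to the description of efficient sets through planar projections in [7]. We know of no earlier results on $\rho(A)$ for $d\ge4$. For random points, the closest results count coordinatewise maxima [2, 3] or concern planar Pareto peeling [4].

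Section 2 provides efficiency criteria. Section 3 identifies indispensable facilities and settles $d\le3$. Sections 4 and 5 treat $d=4$ and $d\ge5$, and Section 6 treats random facilities. Section 7 concludes.

## 2. Preliminaries

Throughout, $d\ge2$ is fixed, $[d]:=\{1,\dots,d\}$, $e_j$ is the $j$th unit vector and $\mathbf 1:=(1,\dots,1)$. Vectors are compared coordinatewise. The set $A$ has $p\ge2$ elements, and $f_a(x):=\|x-a\|_1$.

**Definition 1.** The set $\operatorname{Eff}(A)$ consists of all $x$ for which no $y$ satisfies $f_A(y)\le f_A(x)$ and $f_A(y)\ne f_A(x)$. A nonempty $B\subseteq A$ is a *reduction* if $\operatorname{Eff}(B)=\operatorname{Eff}(A)$, and $\rho(A)$ is the least size of a reduction. The set $A$ is in *general position* if $a_j\ne b_j$ for all distinct $a,b\in A$ and all $j$.

**Definition 2.** Let $x,u\in\mathbb R^d$. A facility $a$ *agrees* with $(x,u)$ at $j$ if $u_j(a_j-x_j)\ge0$. Put

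$$h_a(x,u):=2\sum_{j:\ a\text{ agrees at }j}|u_j|-\|u\|_1 .$$

The facility $a$ *blocks* $(x,u)$ if $h_a(x,u)>0$, and a set blocks $(x,u)$ if one of its members does. A set $T\subseteq[d]$ is *winning* for $u$ if $\sum_{j\in T}|u_j|>\|u\|_1/2$. The *pattern* of $a$ at $x$ is $\{j\mid a_j\ge x_j\}$.

Thus $a$ blocks exactly when it agrees on a winning set. Directly from the definition,

$$f_a(x-tu)=f_a(x)+t\,h_a(x,u)\quad\text{for small }t\ge0,\tag{1}$$

$$h_a(x,u)=\max\{\langle s,u\rangle\mid s\in\{\pm1\}^d,\ s_j(a_j-x_j)\ge0\text{ for all }j\}.\tag{2}$$

The *sign vector* of $T\subseteq[d]$ has entries $1$ on $T$ and $-1$ elsewhere. The sign vector of the pattern of $a$ is admissible in (2).

The next lemma is the usual first-order criterion, compare [8].

**Lemma 3.** *A point $x$ is efficient if and only if, for every $u$, either $A$ blocks $(x,u)$ or $h_a(x,u)=0$ for all $a\in A$. The set $\operatorname{Eff}(A)$ is compact, contains $A$, and lies in the bounding box of $A$. For fixed $u$, the set of $x$ such that $A$ blocks $(x,u)$ is closed.*

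*Proof.* If the criterion fails for $u$, then $x-tu$ dominates $x$ by (1). If $y$ dominates $x$, then convexity gives $h_a(x,x-y)\le f_a(y)-f_a(x)$, so the criterion fails. We have $h_a(x',u)\le h_a(x,u)$ for all $x'$ near $x$, which gives both closedness statements. The two inclusions are immediate. □

We will often use the following consequence:

$$x\in\operatorname{Eff}(A)\ \text{ and }\ h_c(x,u)<0\text{ for some }c\in A\quad\Longrightarrow\quad A\text{ blocks }(x,u).\tag{3}$$

Efficiency depends only on the signs of the numbers $a_j-x_j$. These signs divide $\mathbb R^d$ into at most $(2p+1)^d$ *cells*, and each cell can be tested by linear programming. Hence one can decide in polynomial time whether a given subset is a reduction.

For $d\le5$, a *test direction* is a vector whose nonzero entries are, up to order and signs,

$$(1),\qquad(1,1),\qquad(1,1,1,1)\qquad\text{or}\qquad(2,1,1,1,1).$$

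**Lemma 4.** *Let $\emptyset\ne B\subseteq A$. Suppose that $B$ blocks $(x,u)$ whenever $x\in\operatorname{Eff}(A)$ and $A$ blocks $(x,u)$. Then $B$ is a reduction. For $d\le5$ it suffices to assume this for test directions $u$.*

*Proof.* Lemma 3 gives $\operatorname{Eff}(A)\subseteq\operatorname{Eff}(B)$. Conversely, let $x\in\operatorname{Eff}(B)$. Choose $y\in\operatorname{Eff}(A)$ with $f_A(y)\le f_A(x)$, and among the points with this value of $f_A$ take $y$ nearest to $x$. Then $f_B(y)=f_B(x)$.

Put $u:=y-x$. By convexity $h_b(y,u)\le0$ for all $b\in B$, so $A$ does not block $(y,u)$. Hence $h_a(y,u)=0$ for all $a\in A$, and $f_A(y-tu)=f_A(y)$ for small $t>0$. The choice of $y$ forces $y=x$.

For the last assertion, fix $x$ and a closed orthant. By (2), the directions in this orthant not blocked by $B$ form a pointed polyhedral cone. Since each $h_a(x,\cdot)$ is sublinear, it suffices to show that the extreme rays of this cone are spanned by test directions.

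An extreme ray with $k$ nonzero entries satisfies, on its support, $k-1$ independent equations $\langle s,u\rangle=0$ with $s\in\{\pm1\}^k$. Each equation splits the $k$ positive weights $|u_j|$ into two parts with equal sums. If one split has a singleton part, there is no other split. Thus $k=2$ gives $(1,1)$, $k=3$ is impossible, and $k=4$ requires all three splits into pairs, giving $(1,1,1,1)$. For $k=5$ there are four pairs, each carrying half the total weight. No two are disjoint, so all four share an element. This gives $(2,1,1,1,1)$. □

For $d\ge3$ and $i\in[d]$, let $u^{(i)}$ have entry $d-3$ at $i$ and entry $1$ elsewhere.

**Lemma 5.** *Let $d\ge3$ and $S:=[d]\setminus\{i\}$. Suppose that the patterns $\emptyset$, $\{i,j\}$ and $S\setminus\{j\}$ occur at $x$ for all $j\in S$, and that $A$ blocks $(x,u^{(i)})$. Then $x\in\operatorname{Eff}(A)$.*

*Proof.* Suppose that $A$ does not block $(x,w)$. The sign vectors of $\{i,j\}$ and $S\setminus\{j\}$ are opposite, so $w$ is orthogonal to them by (2). The $d-1$ sign vectors of the sets $\{i,j\}$ are independent and orthogonal to $u^{(i)}$. Hence $w$ is a multiple of $u^{(i)}$. Positive multiples are blocked by assumption, and negative multiples are blocked by a facility with empty pattern. So $w=0$, and Lemma 3 applies. □

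## 3. The properties of extreme and visible facilities

**Definition 6.** For $S\subseteq[d]$ and $\sigma\in\{\pm1\}^S$, a facility $a$ is *$(S,\sigma)$-extreme* if no other facility $b$ satisfies $\sigma_j(b_j-a_j)\ge0$ for all $j\in S$. The set $\operatorname{Ext}_k(A)$ consists of the facilities that are $(S,\sigma)$-extreme for some $S$ with $|S|=k$ and some $\sigma$.

A facility $a$ is *visible* if there are $j$ and $x$ with $x_j=a_j$ such that every neighbourhood of $x$ in the line $x+\mathbb Re_j$ contains both efficient and inefficient points. The set of visible facilities is $V(A)$.

In the plane, $\operatorname{Ext}_2(A)$ is the reduced set of [1].

**Lemma 7.** *Let $A$ be in general position.*

1°. *Every reduction $B$ satisfies $\operatorname{Ext}_2(A)\subseteq V(A)\subseteq B$.*

2°. *If a facility agrees with $(x,u)$ on a set of at most $k$ coordinates, then so does a member of $\operatorname{Ext}_k(A)$.*

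3°. *For $d\ge3$, every subset of $A$ containing $\operatorname{Ext}_{d-1}(A)$ is a reduction.*

*Proof.* 1°. If $a\notin B$, then no member of $B$ has $j$th coordinate $a_j$. So membership in $\operatorname{Eff}(B)$ does not change when the $j$th coordinate passes $a_j$, and $a$ is not visible.

Now let $a\in\operatorname{Ext}_2(A)$, without loss of generality with $S=\{1,2\}$ and $\sigma=(1,1)$. Suppose that $a$ is not visible. For small $\varepsilon>0$, the points $a$, $a+\varepsilon e_1$ and $x:=a+\varepsilon e_1+\varepsilon e_2$ are then successively seen to be efficient. But $(x,e_1+e_2)$ is not blocked and $h_a(x,e_1+e_2)<0$, contrary to (3).

2°. Enlarge the set to a set $S$ of size $k$, and choose $\sigma$ with $\sigma_ju_j\ge0$. Replace the facility by an $(S,\sigma)$-extreme one lying beyond it in this order.

3°. For $d\ge3$ and $u\ne0$, deleting an index of least weight from $[d]$ leaves a winning set. So every blocker agrees on a winning set of size at most $d-1$. Apply 2° and Lemma 4. □

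**Theorem 8.** *Let $d\in\{2,3\}$ and let $A$ be in general position. A subset $B\subseteq A$ is a reduction if and only if $\operatorname{Ext}_2(A)\subseteq B$.*

*Proof.* Necessity is Lemma 7, 1°. Sufficiency follows from 3° if $d=3$, and from 2° and Lemma 4 if $d=2$. □

**Remark 1.** General position is needed even in the plane. No single vertex of the unit square can be deleted from the four vertices, but two opposite vertices already have the whole square as their efficient set. Thus the irreducibility stated in [1, Remark 1] applies to single deletions. By Theorem 8, it extends to simultaneous deletions in general position.

## 4. Reducing the number of objectives in dimension four

The visible facilities need not suffice in $\mathbb R^4$. However, the points at which they fail to block lie below a bounded number of monotone chains.

**Theorem 9.** *Let $A\subseteq\mathbb R^4$ be in general position. Then*

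$$|V(A)|\le\rho(A)\le|V(A)|+64,$$

*and a reduction of minimum size can be computed in polynomial time.*

*Proof.* The first inequality is Lemma 7. By the same lemma, $V(A)$ blocks whatever $A$ blocks for directions with at most two nonzero entries. By Lemma 4, it remains to treat each of the 16 directions $u\in\{\pm1\}^4$ by adding at most four facilities. After reflections, let $u=\mathbf 1$.

Let $M$ be the compact set of efficient $x$ such that $A$ blocks $(x,\mathbf 1)$. A blocker at $x$ is also a blocker at every $y\le x$. So we need only consider coordinatewise maximal points $x$ of $M$ at which $V(A)$ does not block. Let $a$ block at such an $x$; then $a\notin V(A)$. Below, $\varepsilon>0$ is small.

*Step 1: $a_j\ne x_j$ for all $j$.* Suppose that $a_1=x_1$. Since $a$ is not visible, $x':=x+\varepsilon e_1$ is efficient. By maximality $(x',\mathbf 1)$ is not blocked, so $h_c(x',\mathbf 1)=0$ for all $c\in A$.

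By (1), $x'-\delta\mathbf 1$ is efficient for small $\delta\in(0,\varepsilon)$. This point shares no coordinate with a facility, and all its patterns have two elements. Lower its first coordinate to $a_1-\varepsilon$. The resulting point $y$ is efficient, because $a$ is not visible. But $h_a(y,-\mathbf 1)=-2$, while $h_c(y,-\mathbf 1)=0$ for $c\ne a$. This contradicts (3).

*Step 2: $x$ lies on a chain.* After permuting coordinates, assume $a_j>x_j$ for $j=1,2,3$. Define

$$\varphi_j(t):=\max\{c_j\mid c\in A,\ c_4\ge t\}.$$

We claim that $x_j=\varphi_j(x_4)$ for $j=1,2,3$. By symmetry, let $j=1$.

For each pair $\{k,l\}\subseteq\{1,2,3\}$, choose $c^{kl}\in\operatorname{Ext}_2(A)$ with $c^{kl}_k\ge a_k$ and $c^{kl}_l\ge a_l$. It does not block $(x,\mathbf 1)$, so its pattern is $\{k,l\}$. Since $h_{c^{23}}(x,e_1+e_4)<0$, relation (3) gives $\varphi_1(x_4)\ge x_1$.

Suppose that $\varphi_1(x_4)>x_1$. Then some $c\in\operatorname{Ext}_2(A)$ has $c_1>x_1$ and $c_4\ge x_4$, and its pattern is $\{1,4\}$. We show that $x':=x+\varepsilon e_1$ is efficient by checking each direction $w$.

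*Case 1:* $w_1\le0$. Then $h_b(x',w)=h_b(x,w)$ for all $b\in A$, so the criterion of Lemma 3 holds for $w$.

*Case 2:* $w_1>0$. The patterns of $a,c,c^{12},c^{13}$ at $x'$ are the same as at $x$. If $a_4<x_4$, the sign vectors of $a$ and $c$ add up to $2e_1$. Otherwise the sign vectors of all four add up to $4e_1$. By (2), one of these facilities blocks $(x',w)$.

Thus $x'$ is efficient. Since $a$ blocks $(x',\mathbf 1)$, this contradicts maximality and proves the claim.

*Step 3: one facility per chain.* The functions $\varphi_j$ are nonincreasing and take finitely many values. So the vectors $(x_1,x_2,x_3)$ arising in Step 2 form a finite chain. A facility $a$ belonging to its largest element blocks at all the points concerned. There are four choices of three coordinates, so four added facilities suffice for $u$.

This proves the upper bound. Every reduction contains $V(A)$, so the following algorithm is correct. It runs in polynomial time by the discussion after Lemma 3. □

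**Algorithm 1.**

*Input:* $A\subseteq\mathbb R^4$ in general position.

*Step 1.* Determine the efficient cells, and from them $V(A)$.

*Step 2.* Run through the sets $C\subseteq A\setminus V(A)$ with $|C|\le64$ in order of increasing size. Stop when $V(A)\cup C$ is a reduction.

*Output:* $V(A)\cup C$.

We make no claim that this enumeration is practical. The next lemma is used both to show that additions can be necessary and in Section 5. For $d\in\{4,5\}$ put

$$\Theta:=\{\tau\in\{\pm1\}^d\mid(\tau_1,\tau_2,\tau_3)\ne(1,1,1)\}.$$

Let $\kappa_\tau:=2$ if $(\tau_1,\tau_2,\tau_3)=(1,1,-1)$, and $\kappa_\tau:=1$ otherwise.

**Lemma 10.** *Let $a$ and $z^\tau$, $\tau\in\Theta$, satisfy $\tau_j(z^\tau_j-a_j)>0$ for all $\tau$ and $j$. Suppose that $a$ blocks $(x,u)$ and no $z^\tau$ does. Then, for $j=1,2,3$,*

$$u_j>0,\qquad x_j\le a_j,\qquad h_a(x,u)\le2u_j.$$

*Proof.* Fix $j\le3$. Choose $\tau$ with $\tau_j=-1$ and $\tau_ku_k\ge0$ for $k\ne j$. Then $z^\tau$ agrees at every $k\ne j$ at which $a$ agrees. If $u_j\le0$, or if $a$ disagrees at $j$, then $h_{z^\tau}(x,u)\ge h_a(x,u)>0$, which is excluded. Finally, $0\ge h_{z^\tau}(x,u)\ge h_a(x,u)-2u_j$. □

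**Example 1.** In $\mathbb R^4$ take two copies $a,a'$ of $(2,2,2,0)$, the points $z^\tau:=(3\tau_1,3\tau_2,3\tau_3,\kappa_\tau\tau_4)$ for $\tau\in\Theta$, and

$$(1,-1,-1,3),\qquad(-1,1,-1,3),\qquad(-1,-1,1,3).$$

Perturb them slightly into general position, so that $z^{-\mathbf 1}$ has the least first coordinate. Then $z^{-\mathbf 1}$ belongs to every reduction.

Let $x$ be efficient and $u$ a test direction. Suppose that $a$ or $a'$ blocks $(x,u)$ and no $z^\tau$ does. By Lemma 10, $u=(1,1,1,\pm1)$, and $z^{(1,1,-1,u_4)}$ agrees at 1 and 2. It therefore disagrees at 4. This excludes $u_4=-1$, since $z^{(1,1,-1,-1)}$ has the least fourth coordinate. So $x_4>z_4^{(1,1,-1,1)}$. Applying (3) to $e_j+e_4$ and $z^{-\mathbf 1}$ gives $x_j\le3/2$ for $j\le3$. Hence both $a$ and $a'$ block. By Lemma 4, both $A\setminus\{a\}$ and $A\setminus\{a'\}$ are reductions.

On the other hand, $x=(0,0,0,5/2)$ is efficient by Lemma 5, and only $a$ and $a'$ block $(x,\mathbf 1)$. By (3), every reduction contains one of them. Thus there is no least reduction, and $V(A)$ is not a reduction.

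## 5. Analysis of the problem from dimension five on

We use two published results. The second is a standard way to represent planar graphs by dominance in $\mathbb R^3$.

**Lemma 11.** 1° (Garey, Johnson and Stockmeyer [10]). *Computing the minimum size $\operatorname{vc}(G)$ of a vertex cover of a planar graph $G$ is NP-hard.*

2° (Schnyder [14, 15]). *Let $G$ be a simple planar graph with $N$ vertices and edges altogether. One can compute in polynomial time a map $\pi$ from its vertices and edges to $\{1,\dots,N\}^3$, bijective in each coordinate, such that an edge $\gamma$ and a vertex $v$ satisfy $\pi(\gamma)\le\pi(v)$ exactly when $v\in\gamma$.*

**Theorem 12.** *For each fixed $d\ge5$, deciding whether $\rho(A)\le K$, for given $A\subseteq\mathbb Q^d$ and $K$, is NP-complete. For $d=5$ this remains true for sets in general position.*

*Proof.* Membership in NP was explained in Section 2. Since $\operatorname{Eff}(A\times\{0\})=\operatorname{Eff}(A)\times\{0\}$, it suffices to treat $d=5$.

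*Construction.* Let $G$ be planar with edges $\gamma_1,\dots,\gamma_n$, where $n\ge1$. Put $r^t:=\pi(\gamma_t)$, numbering the edges so that $r^1_1>\dots>r^n_1$. Let $\xi_t:=4t$ and $\eta_t:=4(n+1-t)$. Enumerate $\Theta$ by numbers $\ell_\tau\in\{1,\dots,28\}$. Define

$$\begin{aligned}
a^v&:=(\pi(v),0,0)&&(v\text{ a vertex}),\\
b^t&:=(r^t_1,0,0,\xi_t+2,\eta_t-2)&&(1\le t\le n),\\
q^t&:=(0,r^t_2,0,\xi_t+1,\eta_t)&&(1\le t\le n),\\
g^t&:=(0,0,r^t_3,\xi_t,\eta_t+1)&&(1\le t\le n),\\
b^0&:=(N+1,0,0,0,4n+2),\\
y^{k,\pm}&:=(0,N+1,N+1,0,0)\pm(4n+3)e_k&&(k=4,5),\\
z^\tau&:=\big(\tau_1(N+1),\ \tau_2(N+1+\ell_\tau),\ \tau_3(N+30-\ell_\tau),\ \kappa_\tau\tau_4,\ \kappa_\tau\tau_5\big)&&(\tau\in\Theta).
\end{aligned}$$

Perturb each coordinate by less than $1/10$ to obtain a set $A$ in general position, keeping the same names. We call $\{b^t,q^t,g^t\}$ *group $t$*, for $t\ge1$. Let $Z$ consist of the $3n+33$ facilities other than the $a^v$. We prove

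$$\rho(A)=|Z|+\operatorname{vc}(G).\tag{4}$$

*Lower bound.* Every member of $Z$ is extreme in a planar projection. Use coordinates $\{1,4\}$ for $b^t$ with $t\ge1$, $\{4,5\}$ for $q^t$, $g^t$ and $y^{k,\pm}$, $\{1,5\}$ for $b^0$, and $\{2,3\}$ for $z^\tau$. By Lemma 7, every reduction contains $Z$.

At the point

$$x^t:=\big(r^t_1-\tfrac12,\ r^t_2-\tfrac12,\ r^t_3-\tfrac12,\ \xi_t-1,\ \eta_t-1\big)$$

the patterns are as follows.

| Facility | Pattern at $x^t$ |
|---|---|
| $z^\tau$ | all proper subsets of $\{1,2,3\}$ occur |
| $b^{t'}$ | $\{1,5\}$ if $t'<t$; $\{1,4\}$ if $t'=t$; $\{4\}$ if $t'>t$ |
| $q^{t'}$ | contained in $\{2,4,5\}$, with equality for $t'=t$ |
| $g^{t'}$ | contained in $\{3,4,5\}$, with equality for $t'=t$ |
| $y^{k,+}$ | $\{2,3,k\}$ |
| $y^{k,-}$ | $\{2,3\}$ |
| $a^v$ | contained in $\{1,2,3\}$, with equality exactly when $v\in\gamma_t$ |

Thus the blockers of $(x^t,(2,1,1,1,1))$ are the two facilities $a^v$ with $v\in\gamma_t$. By Lemma 5, $x^t$ is efficient. Every reduction contains $z^{-\mathbf 1}$, whose pattern is empty, so by (3) it contains one of these two blockers. Its vertices therefore form a vertex cover.

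*Upper bound.* Let $x\in\operatorname{Eff}(A)$ and let $u$ be a test direction. Suppose that some $a=a^v$ blocks $(x,u)$ and that $Z$ does not. We show that there is an edge such that the facilities of both its endpoints block $(x,u)$. By Lemma 4, $Z$ together with any vertex cover is then a reduction.

Lemma 10 gives $u_j>0$ and $x_j\le a_j$ for $j\le3$. It also gives $h_a(x,u)\le2$. As $\|u\|_1\ge4$, the facility $a$ disagrees at some $k\in\{4,5\}$.

The facility $y:=y^{k,\operatorname{sgn}u_k}$ agrees at 2 and 3. It agrees at $k$ because $x$ lies in the bounding box. Hence $u_2+u_3+|u_k|\le\|u\|_1/2$. So $u$ has an entry of modulus 2, at an index other than $2,3,k$. That index cannot be the other element of $\{4,5\}$, since then $h_a(x,u)\in\{0,4\}$. Therefore $u=(2,1,1,\pm1,\pm1)$. In particular,

$$\text{no member of }Z\text{ agrees at 1 and at two further coordinates.}\tag{5}$$

Applying (5) to $y$ gives $x_1>-1/10$. The facilities $z^\tau$ with $\kappa_\tau=2$ agree at 1 and 2, so they disagree at 4 and 5. It follows that $u_4x_4,\ u_5x_5>19/10$, and that no $a^v$ and no $z^\tau$ agrees at 4 or 5. In particular, $z^{-\mathbf 1}$ disagrees at 1, 4 and 5. By (3), the following directions are blocked at $x$:

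$$e_1+u_ke_k\quad(k=4,5),\qquad e_1+e_j+u_4e_4+u_5e_5\quad(j=2,3).\tag{6}$$

If $u_k=-1$ for some $k\in\{4,5\}$, only $y^{k,-}$ agrees at $k$. By (6) it also agrees at 1, contrary to (5). Thus $u=(2,1,1,1,1)$.

For $j=2,3$, a blocker of $e_1+e_j+e_4+e_5$ agrees at 4 or 5, so it belongs to $Z$. By (5), it agrees at $j$, 4 and 5. It therefore belongs to a group, and there is a least $t\ge1$ with $x_4\le b^t_4$.

Only $y^{4,+}$ and members of groups $t'\ge t$ can agree at 4. Among these, $b^t$ has the largest first coordinate. Since $e_1+e_4$ is blocked, $x_1\le b^t_1$. Now (5) gives $x_5>b^t_5$. Consequently only $q^t$ and $g^t$ can agree at both 4 and 5, which yields $x_2\le q^t_2$ and $x_3\le g^t_3$.

We have shown that $x_j<r^t_j+1/10$ for $j\le3$. Both facilities $a^v$ with $v\in\gamma_t$ therefore agree at 1, 2 and 3, and block $(x,u)$. This proves (4), and Lemma 11 completes the proof. □

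## 6. Results for random facilities

Put $L:=\ln p$. For $m\ge2$, let $\mu$ be the law of $m$ independent standard exponential variables. The first lemma refines the classical count of maxima [2, 3] by recording their direction.

**Lemma 13.** *Let $C\subseteq(0,\infty)^m$ be a Borel set invariant under positive scaling. Among $p$ independent uniform points of $(0,1)^m$, let $N_C$ count the coordinatewise minimal points $\delta$ with $(-\ln\delta_j)_j\in C$. Then*

$$N_C/L^{m-1}\longrightarrow\mu(C)/(m-1)!\qquad\text{in mean square.}$$

*Proof.* Write $|\delta|:=\prod_j\delta_j$. For uniform $\delta$, this product has density $(-\ln t)^{m-1}/(m-1)!$ and is independent of the direction of $(-\ln\delta_j)_j$. With $\int_C$ denoting integration over the corresponding $\delta$, we get

$$\int_Ce^{-q|\delta|}\,d\delta=\Big(\frac{\mu(C)}{(m-1)!}+o(1)\Big)\frac{(\ln q)^{m-1}}q\qquad(q\to\infty).$$

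In the same way, $\mathbb EN_C=p\int_C(1-|\delta|)^{p-1}d\delta=(\mu(C)/(m-1)!+o(1))L^{m-1}$.

If two sample points $\delta,\delta'$ are minimal, then $[0,\delta]\cup[0,\delta']$ contains none of the others. Fix $\eta\in(0,1)$. Pairs for which this union has volume at least $(1-\eta)(|\delta|+|\delta'|)$ contribute at most

$$p^2\Big(\int_Ce^{-(1-\eta)(p-2)|\delta|}d\delta\Big)^2$$

to $\mathbb E[N_C(N_C-1)]$. For any other pair the intersection has volume greater than $\eta|\delta'|$, so $\delta'_j<\delta_j/\eta$ for all $j$. Such pairs contribute at most

$$p^2\eta^{-m}\int|\delta|e^{-(p-2)|\delta|}d\delta=O(L^{m-1}).$$

Letting $p\to\infty$ and then $\eta\to0$ gives $\operatorname{Var}N_C=o(L^{2m-2})$. □

For a vector $\alpha$ with $m$ nonnegative entries, write $\alpha(T):=\sum_{j\in T}\alpha_j$ and

$$\Delta(\alpha):=\max_j\alpha_j-\min_{j\ne k}(\alpha_j+\alpha_k).$$

For $m\ge3$, the inequality $\Delta(\alpha)<0$ says that any three entries are the sides of a triangle. Its probability is a known broken-stick formula (see [16]), whose short proof we include.

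**Lemma 14.** *We have $\mu\{\Delta<0\}=\mu\{\Delta\le0\}=\binom{2m-2}{m}^{-1}$.*

*Proof.* By Rényi's representation of exponential order statistics, the smallest entry is $Y/m$, and the largest exceeds the second smallest by $\sum_{k=1}^{m-2}Y_k/k$. Here $Y,Y_1,\dots,Y_{m-2}$ are independent standard exponentials. Both probabilities equal

$$\mathbb E\exp\Big(-m\sum_{k=1}^{m-2}\frac{Y_k}k\Big)=\prod_{k=1}^{m-2}\frac k{k+m}=\binom{2m-2}m^{-1}.\qquad\square$$

**Theorem 15.** *Fix $d\ge3$, and let $A$ consist of $p$ independent uniform points of $[0,1]^d$. As $p\to\infty$, both $\rho(A)/L^{d-2}$ and $|V(A)|/L^{d-2}$ converge in probability and in mean to*

$$c_d:=\frac{d\,2^{d-1}}{(d-2)!\,\binom{2d-4}{d-1}}.$$

*In particular, $c_3=12$, $c_4=4$, $c_5=8/9$ and $c_6=1/7$.*

*Proof.* Almost surely $A$ is in general position. Fix $0<\varepsilon<1/5$ and let $p$ be large. A *corner box* is a closed axis-parallel box in the cube containing a vertex of the cube. With probability tending to one:

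(a) every corner box of volume at least $p^{-1+\varepsilon}$ has a facility in its interior;

(b) no corner box of volume at most $p^{-1-\varepsilon}$ contains a facility.

For (a), it suffices to consider the $O(L^d)$ corner boxes with dyadic side lengths and volume at least $2^{-d}p^{-1+\varepsilon}$. Each has empty interior intersection with $A$ with probability at most $\exp(-2^{-d}p^\varepsilon)$. For (b), the expected number of offending facilities is $O(p^{-\varepsilon}L^{d-1})$. We assume (a) and (b) from now on.

Consider a triple $(a,S,\sigma)$ such that $|S|=d-1$ and $a$ is $(S,\sigma)$-extreme. For $j\in S$, write the distance from $a$ to the facet in direction $\sigma_je_j$ as $p^{-\alpha_j}$. By (a) and (b),

$$1-\varepsilon<\alpha(S)<1+\varepsilon.\tag{7}$$

Let $N^\pm$ count the triples with $\Delta(\alpha)\le\pm5\varepsilon\,\alpha(S)$. We will prove

$$N^-\le|V(A)|\le\rho(A)\le N^++|\operatorname{Ext}_{d-2}(A)|.\tag{8}$$

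In both parts of the argument, a set $T$ is *occupied* at $x$ if it is contained in some pattern at $x$. If $x_j=1-p^{-\alpha_j}$ for all $j$, then

$$\alpha(T)\le1-\varepsilon\ \Longrightarrow\ T\text{ is occupied}\ \Longrightarrow\ \alpha(T)<1+\varepsilon.\tag{9}$$

*Step 1: the lower bound in (8).* Take a triple counted by $N^-$. After reflections let $\sigma=\mathbf 1$, and write $S=[d]\setminus\{i\}$. By (7), $\Delta(\alpha)\le-4\varepsilon$, and hence $\alpha_j\ge4\varepsilon$ for all $j\in S$. Put

$$\alpha_i:=1-\varepsilon-\max_{j\in S}\alpha_j\ge2\varepsilon,\qquad x_j:=1-p^{-\alpha_j}\quad(j\in[d]).$$

Thus $x_j=a_j$ for $j\in S$. For distinct $j,k\in S$ we have $\alpha_i+\alpha_j\le1-\varepsilon$ and $\alpha_i+\alpha_j+\alpha_k\ge1+3\varepsilon$. By (9), each pattern $\{i,j\}$ occurs and no set $\{i,j,k\}$ is occupied.

The corner box corresponding to the pattern $S\setminus\{j\}$ has volume at least $\frac14p^{-1+3\varepsilon}$. So this pattern occurs by (a), and so does $\emptyset$. The facility $a$ has pattern $S$ and blocks $(x,u^{(i)})$. By Lemma 5, $x$ is efficient.

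The only occupied winning set for $u^{(i)}$ is $S$. Since $a$ is extreme, $S$ ceases to be occupied when some $x_j$, $j\in S$, is increased slightly. By (3), applied to a facility with empty pattern, the new point is inefficient. Hence $a$ is visible.

Different triples counted by $N^-$ give different facilities. Indeed, $p^{-4\varepsilon}<1/2$ determines $\sigma$ from $a$ and $S$. Two different sets $S$ would place $a$ in a corner box of volume at most $p^{-1-3\varepsilon}$, contrary to (b).

*Step 2: the upper bound in (8).* For $d=3$, all triples are counted by $N^+$, so Theorem 8 applies. Let $d\ge4$. Let $B$ consist of $\operatorname{Ext}_{d-2}(A)$ and the facilities in the triples counted by $N^+$. We verify the hypothesis of Lemma 4.

Let $x$ be efficient and let $A$ block $(x,u)$. After reflections, assume $u\ge0$. Write $x_j=1-p^{-\alpha_j}$.

First, every pair $\{j,k\}$ is occupied. The point $(x_j,x_k)$ divides the unit square into four rectangles, with areas satisfying $Q_{++}Q_{--}=Q_{+-}Q_{-+}$. If the pair is unoccupied, then (3) shows that no facility is strictly below $x$ in both coordinates. By (a), $Q_{++},Q_{--}<p^{-1+\varepsilon}$. One of the other two rectangles then has area at least $1/4$, and the opposite one has area below $4p^{-2+2\varepsilon}$. The first contains a projected facility in its interior by (a), and the second contains none by (b). This contradicts (3) for one of the directions $\pm(e_j-e_k)$.

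If some occupied winning set has at most $d-2$ elements, then $B$ blocks $(x,u)$ by Lemma 7. Otherwise there is an occupied winning set $S=[d]\setminus\{i\}$ with no winning proper subset. Then $u_k>0$ and $u_i+u_j\ge\|u\|_1/2$ for all $j,k\in S$. Thus every $\{i,j,k\}$, with $j,k\in S$ distinct, is winning.

We now find a winning set $S$ of size $d-1$ and a vector $\beta\ge(\alpha_j)_{j\in S}$ such that

$$\Delta(\beta)\le2\varepsilon,\qquad\beta(S)\ge1-\varepsilon,\qquad\text{some }c\in A\text{ has }c_j\ge1-p^{-\beta_j}\text{ for all }j\in S.\tag{10}$$

*Case 1:* $\alpha_i+\alpha_j+\alpha_k>1-\varepsilon$ for all distinct $j,k\in S$. This always holds for $d\ge5$, because these winning triples are then unoccupied. As also $\alpha_i+\alpha_j<1+\varepsilon$, we have $\Delta((\alpha_j)_{j\in S})\le2\varepsilon$. If $\alpha(S)\ge1-\varepsilon$, take $\beta=(\alpha_j)_{j\in S}$. Otherwise increase all entries by the same amount until their sum is $1-\varepsilon$. This decreases $\Delta$, and (a) gives (10).

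*Case 2:* $d=4$ and some triple has sum at most $1-\varepsilon$. All four triples are winning. Replace $S$ by the triple omitting a largest $\alpha_j$. Its sum is at most $1-\varepsilon$, and its entries are at most $(1+\varepsilon)/2$ because all pairs are occupied. Increase the entries, respecting this bound, until their sum is $1-\varepsilon$. Then $\Delta(\beta)=2\max_j\beta_j-\beta(S)\le2\varepsilon$, and (a) gives (10).

Choose $c$ in (10) to be $(S,\mathbf 1)$-extreme. Its exponent vector $\beta'$ satisfies $\beta'\ge\beta$ and, by (7), $\beta'(S)-\beta(S)<2\varepsilon$. Hence $\Delta(\beta')\le4\varepsilon\le5\varepsilon\beta'(S)$. So $c$ belongs to $B$ and blocks $(x,u)$. This proves (8).

*Step 3: passage to the limit.* There are $d\,2^{d-1}$ choices of $(S,\sigma)$. By Lemma 13 with $m=d-1$, the variables $N^\pm/L^{d-2}$ converge in probability to constants. By Lemma 14, both constants tend to $c_d$ as $\varepsilon\to0$. Also $\mathbb E|\operatorname{Ext}_{d-2}(A)|=O(L^{d-3})$. Thus (8) gives convergence in probability.

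Finally, $|V(A)|\le\rho(A)\le|\operatorname{Ext}_{d-1}(A)|$ by Lemma 7. After division by $L^{d-2}$, the right side has bounded second moment by Lemma 13. This gives convergence in mean. □

**Remark 2.** Step 2 is constructive. For $d\ge4$, keep $\operatorname{Ext}_{d-2}(A)$ and the facilities passing the test $\Delta(\alpha)\le5\varepsilon\alpha(S)$. With probability tending to one, this is a reduction whose size is within a factor of $\rho(A)$ that tends to 1 as $\varepsilon\to0$.

## 7. Concluding remarks

For facilities in general position, the planar reduction of [1] extends as follows:

- A least reduction exists in dimension three, and need not exist in dimension four.
- Finding a smallest reduction is polynomial in dimension four and NP-hard in dimension five.
- For uniform random facilities in any fixed dimension $d\ge3$, the visible facilities asymptotically account for the whole minimum, which is $(c_d+o(1))(\ln p)^{d-2}$.

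We have not determined the complexity for $d\le4$ when facilities share coordinates, nor the best constant in Theorem 9.
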